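# A SHORT PROOF OF THE HARDNESS OF LEARNING AND CLASSIFICATION BY SET INTERSECTION

Claude

*Autonomous unpublished manuscript*

A hypothesis is an intersection of at least two positive examples that lies in no negative example. Kuznetsov showed that counting inclusion-minimal hypotheses is #P-complete. We prove this directly from the counting version of satisfiability. A CNF in $n$ variables, after a routine normalization, is turned into examples whose minimal hypotheses are its satisfying assignments and $n$ fixed three-element sets. The same examples give Kuznetsov's results on classification: deciding whether some hypothesis favors a positive prognosis is NP-complete, and deciding whether the prognosis is positive is $D^p$-complete.

## §1. INTRODUCTION

In the JSM method [1], the possible causes of a property are sought among the common parts of objects that have it. If objects are described by sets, these common parts are intersections. An intersection that occurs in no counterexample is accepted as a hypothesis and is then used to classify new objects.

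The complexity of this scheme was studied by Kuznetsov [2]; see [3] for a later treatment in terms of concept lattices. We take as the main theorem of [2] its first announced result, the #P-completeness of counting minimal hypotheses [2, Theorem 2.5]. The conclusions of that paper also single out the hardness of classification [2, Theorem 3.2 and the discussion preceding it], so we prove this as well.

The two results have separate proofs in [2].

— The counting proof passes through a tripartite graph to the problem of counting minimal vertex covers. That problem is essentially a special case of the theorem. Its hardness is taken from Valiant [4], who derives it from the hardness of the permanent [5].

— The classification proof passes through a quadripartite graph and a problem of domination by two complementary sets, to which satisfiability is reduced by an argument of Karzanov. The step from NP to $D^p$ is made by an appeal to duality.

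Here both results follow from one elementary statement, Lemma 2.1, and the lemma is proved from the definitions. Vertex covers, the permanent and Karzanov's argument are not needed. We also supply two steps that [2] does not write out: membership in #P, and the combination of two instances required for $D^p$-hardness.

The closest earlier construction is that of Babin and Kuznetsov [6, §3], who prove that the existence of a minimal hypothesis outside a given list is NP-complete. The idea that satisfying assignments should appear as the minimal hypotheses beyond a short known list is taken from them, and their table could also be adapted to counting. It has attributes for literals and for clauses, positive examples for literals and for clauses, and negative examples for variables. We exchange the roles of clauses and variables. One kind of positive example then suffices, since the listed hypotheses arise as intersections by themselves, and the positive examples no longer depend on the clauses. Two further devices, encoding a clause by a complement and letting conflicting choices force an extra element, occur for implicational bases in Defrain and Nourine [7, §3], who build on [8].

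We use only the following standard facts.

— Satisfiability of a CNF is NP-complete [9].

— Counting the satisfying assignments of a CNF is #P-complete [4]. This is the counting form of Cook's theorem.

— Deciding, for two CNFs, whether the first is satisfiable and the second is not is $D^p$-complete [10]. Here $D^p$ consists of the intersections of a language in NP with a language in coNP.

As in [4], #P-completeness refers to polynomial-time oracle reductions; ours makes one call. For decision problems we use polynomial-time many-one reductions.

Section 2 gives the construction and the counting theorem. Section 3 applies the construction to classification.

## §2. HYPOTHESES AND THE COMPLEXITY OF COUNTING THEM

*Initial data* $\langle U,S^+,S^-\rangle$ consist of a finite set $U$ and two disjoint, explicitly listed families of its subsets, the positive and the negative examples.

**Definition 2.1.** A set $h\subseteq U$ is a *(+)-head*, or simply a *head*, if it is an intersection of at least two distinct positive examples and is contained in no negative example. A head is *minimal* if no proper subset of it is a head. Exchanging $S^+$ and $S^-$ defines *(−)-heads*.

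A hypothesis in the sense of [2, Definition 2.2] is a head together with the family of all positive examples containing it. Thus hypotheses and heads correspond one-to-one. Heads are recognizable in polynomial time: check that at least two positive examples contain $h$, that the intersection of all such examples is $h$, and that no negative example contains $h$.

We regard a CNF $F$ as a family of subsets, called clauses, of the set of literals $L=\{x_1,\bar x_1,\dots,x_n,\bar x_n\}$. A *model* of $F$ is a subset of $L$ that has exactly one literal of each variable and meets every clause.

We always assume that $n\ge2$, that all clauses are nonempty proper subsets of $L$, and that **every pair $\{x_i,\bar x_i\}$ is a clause**. This can be arranged without changing the number of models: add two new variables, each with a unit clause; replace an empty clause, if present, by $\{x_1\}$ and $\{\bar x_1\}$; then add the pairs.

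**Definition 2.2.** Take new elements $z_1,\dots,z_n$, called *markers*, and form the *blocks* $B_i=\{x_i,\bar x_i,z_i\}$. The *data of $F$* are

$$
\begin{aligned}
U&=B_1\cup\dots\cup B_n,\\
S^+&=\{X_\ell:\ell\in L\},\quad\text{where } X_\ell=(U\setminus B_i)\cup\{\ell\}\ \text{ for }\ell\in\{x_i,\bar x_i\},\\
S^-&=\{L\setminus C: C\in F\}.
\end{aligned}
$$

These data are constructed in polynomial time. Every positive example contains a marker and no negative example does, so the two families are disjoint. Note that a subset of $L$ lies in no negative example exactly when it meets every clause.

**Lemma 2.1.** *The minimal heads of the data of $F$ are the $n$ blocks and the models of $F$.*

**Proof.** The block $B_i$ is the intersection of the $2n-2$ examples $X_\ell$ with $\ell\notin B_i$, and it contains a marker. A model $T$ is the intersection of the $n$ examples $X_\ell$ with $\ell\in T$, and it meets every clause. So blocks and models are heads.

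Let $h$ be a head containing no block. For each $i$, some positive example containing $h$ fails to contain $B_i$, and therefore meets $B_i$ in a single literal. Hence $h$ consists of literals, at most one for each variable. It meets every clause, including the pairs $\{x_i,\bar x_i\}$, so it is a model.

Thus every head contains a block or is a model. None of these sets contains another: the blocks are disjoint and contain markers, while each model consists of $n\ge2$ literals from different blocks. So they are exactly the minimal heads. □

**Example.** Let $n=2$, and let $F$ consist of $\{x_1,x_2\}$ and the two pairs. Then

$$
\begin{aligned}
S^+&=\bigl\{\{x_1\}\cup B_2,\ \{\bar x_1\}\cup B_2,\ B_1\cup\{x_2\},\ B_1\cup\{\bar x_2\}\bigr\},\\
S^-&=\bigl\{\{\bar x_1,\bar x_2\},\ \{x_2,\bar x_2\},\ \{x_1,\bar x_1\}\bigr\}.
\end{aligned}
$$

The minimal heads are $B_1$, $B_2$, $\{x_1,x_2\}$, $\{x_1,\bar x_2\}$ and $\{\bar x_1,x_2\}$. The fourth assignment $\{\bar x_1,\bar x_2\}$ is also an intersection of positive examples, but the first negative example excludes it.

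**Theorem 2.2** ([2, Theorem 2.5]). *The following problem is #P-complete.*

*Given:* initial data $\langle U,S^+,S^-\rangle$.

*Determine:* the number of minimal heads.

**Proof.** By Lemma 2.1, subtracting $n$ from the answer for the data of $F$ gives the number of models of $F$. Hence the problem is #P-hard.

For membership in #P it suffices to recognize minimal heads in polynomial time. A head $h$ is nonminimal if and only if there is a positive example $X\not\supseteq h$ such that $h\cap X$ lies in no negative example. Indeed, such a set $h\cap X$ is a smaller head. Conversely, if $h'\subsetneq h$ is a head, then some positive example $X$ contains $h'$ but not $h$, and $h\cap X\supseteq h'$ lies in no negative example. This criterion can be checked in polynomial time. □

Note that no reduction can make the number of minimal heads equal to the number of models for every CNF, unless P = NP. As observed in [2], the existence of a head can be decided by inspecting pairwise intersections.

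**Corollary** ([2, Theorem 2.6]). *Given initial data and a number $K$, it is NP-complete to decide whether there is a head with at most $K$ elements.*

**Proof.** The head is a certificate. For hardness, put $n$ markers in each block instead of one. Lemma 2.1 and its proof are unchanged. Blocks now have $n+2$ elements, so a head with at most $K=n$ elements exists exactly when $F$ has a model. □

## §3. COMPLEXITY OF PROGNOSIS

A *question* is a set $P\subseteq U$ that is neither a positive nor a negative example.

**Definition 3.1** ([2, §3]). A (+)-head contained in a question $P$ is said to *favor a positive prognosis* for $P$. The question is a *(+)-prognosis* if it contains a (+)-head and contains no (−)-head.

**Theorem 3.1.** *The following problem is NP-complete.*

*Given:* initial data and a question $P$.

*Determine:* does some head favor a positive prognosis for $P$?

**Proof.** The head is a certificate. For hardness, take the data of $F$ and $P=L$. This is a question, since it has no marker and the clauses are nonempty. It contains a head exactly when it contains a minimal one. As $L$ contains no block, Lemma 2.1 shows that this happens exactly when $F$ has a model. □

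In [2] this result is stated for graphs, and we record that form too. A set of nodes $A$ *dominates* a set $V$ if every node of $V$ has a neighbor in $A$.

**Corollary** ([2, Theorem 3.2]). *The following problem, called DPCG in [2], is NP-complete.*

*Given:* a graph with parts $V_1,V_2,V_3,V_4$, in which all edges join consecutive parts.

*Determine:* is there an inclusion-maximal complete bipartite subgraph between $V_2$ and $V_3$, with sides $A\subseteq V_2$ and $D\subseteq V_3$, such that $|A|>1$, $D\ne\varnothing$, $A$ dominates $V_1$, and $D$ dominates $V_4$?

**Proof.** The pair $(A,D)$ is a certificate. For hardness, take the data of $F$ and put

$$V_1=\{z_1,\dots,z_n\},\qquad V_2=S^+,\qquad V_3=L,\qquad V_4=F.$$

Join each positive example to the markers it lacks and to the literals it contains. Join each clause to its literals.

If $(A,D)$ is a solution, maximality gives $D=L\cap\bigcap A$. The two domination conditions say that $\bigcap A\subseteq L$ and that $D$ meets every clause. So $D=\bigcap A$ is a head contained in $L$.

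Conversely, let $D\subseteq L$ be a head, and let $A$ consist of all positive examples containing it. Then $|A|>1$ and $\bigcap A=D$, so the subgraph is complete and maximal, and $A$ dominates $V_1$. Since $D$ meets every clause, it is nonempty and dominates $V_4$.

By the proof of Theorem 3.1, a solution therefore exists exactly when $F$ is satisfiable. □

The same examples determine the heads of both signs. To treat the full prognosis problem, we must therefore encode two formulas so that they do not interfere.

**Theorem 3.2.** *Given initial data and a question $P$, it is $D^p$-complete to decide whether $P$ is a (+)-prognosis.*

**Proof.** Containing a (+)-head is an NP condition, and containing no (−)-head is a coNP condition. So the problem is in $D^p$.

Given formulas $F_1,F_2$, construct their data $\langle U_j,S_j^+,S_j^-\rangle$ on disjoint sets $U_1,U_2$, with literal sets $L_1,L_2$. Unite the data, reversing the signs in the second:

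$$U=U_1\cup U_2,\qquad S^+=S_1^+\cup S_2^-,\qquad S^-=S_1^-\cup S_2^+,\qquad P=L_1\cup L_2.$$

Each example is a nonempty subset of $U_1$ or of $U_2$. Hence no example receives both signs, and $P$ is a question.

We claim that the (+)-heads of the united data are exactly the heads of the data of $F_1$. The empty set is a head of neither. A nonempty intersection of members of $S^+$ uses only $S_1^+$ or only $S_2^-$.

— In the first case it lies in no member of $S_2^+$. It is therefore a head of the united data exactly when it is a head of the data of $F_1$.

— In the second case it lies in $L_2\setminus C$ for some $C\in F_2$. Choose $\ell\in C$, and let $\bar\ell$ be the opposite literal. Then $L_2\setminus C\subseteq X_{\bar\ell}\in S_2^+\subseteq S^-$, so the intersection is not a head.

This proves the claim. By symmetry, the (−)-heads of the united data are exactly the (+)-heads of the data of $F_2$. By Lemma 2.1, $P$ is a (+)-prognosis if and only if $F_1$ is satisfiable and $F_2$ is not. □

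## §4. CONCLUSIONS

The table lists the results obtained from Lemma 2.1.

| Problem | Complete for | Use of the construction |
|---|---|---|
| Number of minimal hypotheses | #P | subtract $n$ |
| Head of size at most $K$ | NP | put $n$ markers in each block |
| Hypothesis favoring a positive prognosis; DPCG | NP | take $P=L$ |
| (+)-prognosis | $D^p$ | unite two copies with opposite signs |

The statements are Kuznetsov's [2]; the contribution here is their common proof. The other results of [2], on size and support constraints and on polynomial special cases, are not treated.

The proof also shows that the problems of Theorems 2.2 and 3.1 remain hard when the positive examples, and the question in Theorem 3.1, are fixed in advance for each $n$. Only the negative examples need to vary.

## REFERENCES

1. V. K. Finn, "Plausible inferences and plausible reasoning," Itogi Nauki i Tekhniki, Ser. Teoriya Veroyatnostei, Matematicheskaya Statistika, Teoreticheskaya Kibernetika, vol. 28, pp. 3-84, 1988.

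2. S. O. Kuznetsov, "Complexity of learning and classification based on a search for set intersection," Nauchno-Tekhnicheskaya Informatsiya, Ser. 2, no. 9, pp. 8-15, 1991. English translation in Automatic Documentation and Mathematical Linguistics, vol. 25, no. 5.

3. S. O. Kuznetsov, "Complexity of learning in concept lattices from positive and negative examples," Discrete Applied Mathematics, vol. 142, pp. 111-125, 2004.

4. L. G. Valiant, "The complexity of enumeration and reliability problems," SIAM J. Comput., vol. 8, pp. 410-421, 1979.

5. L. G. Valiant, "The complexity of computing the permanent," Theoretical Computer Science, vol. 8, pp. 189-201, 1979.

6. M. A. Babin and S. O. Kuznetsov, "Dualization in lattices given by ordered sets of irreducibles," Theoretical Computer Science, vol. 658, pp. 316-326, 2017; arXiv:1504.01145.

7. O. Defrain and L. Nourine, "Dualization in lattices given by implicational bases," arXiv:1901.07503, 2019 (revised 2020).

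8. D. J. Kavvadias, M. Sideri, and E. C. Stavropoulos, "Generating all maximal models of a Boolean expression," Information Processing Letters, vol. 74, pp. 157-162, 2000.

9. S. A. Cook, "The complexity of theorem-proving procedures," in: Proc. 3rd ACM Symposium on Theory of Computing, pp. 151-158, 1971.

10. C. H. Papadimitriou and M. Yannakakis, "The complexity of facets (and some facets of complexity)," J. Comput. Syst. Sci., vol. 28, pp. 244-259, 1984.
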